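# Semidefinite Relaxations, Normal Random Walks, and Exact Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boolean quadratic maximization under linear constraints that must hold exactly. For any fixed number of equations with polynomially bounded integer coefficients, and any fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose output is always feasible. For nonnegative weights its approximation ratio is (a) $\alpha-\epsilon$ for max-cut, where $\alpha\approx0.858$ is the constant of Raghavendra and Tan, and (b) $(1+\alpha)/2-\epsilon$, about $0.929$, for max-2SAT. Both constants agree numerically with the Unique Games hardness bounds for a single cardinality constraint.

The main tool is a structure theorem: up to a small additive error, the Hamming distance to the solution set of such a system is determined by polynomially many linear functions. We also show that the expected value of the median heuristic of Bertsimas and Ye for graph bisection, conjectured to be close to $0.878$ of the optimum, is at most $1/2+o(1)$ of it on a family of weighted graphs.

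**Key words.** Quadratic optimization, max-cut, equality constraints, subset sum, randomized rounding, approximation algorithms

## 1 Introduction

Let $q$ be a quadratic function and let $A=\{a_{ij}\}$ be an integer $m\times n$ matrix. Bertsimas and Ye [7] studied randomized rounding for the problem

$$
\text{(QP)}\qquad
\begin{aligned}
\text{Maximize}\quad & q(x)\\
\text{subject to}\quad & \Big|\sum_{j=1}^n a_{ij}x_j\Big|=b_i,\quad i=1,\ldots,m,\\
& x\in\{-1,1\}^n .
\end{aligned}
$$

For general rows their rounded vector need not be feasible, and in the homogeneous case they bound the size of the violation. Our aim is to remove the violation altogether.

We work with a wider class of constraints. Let $\Gamma$ be an abelian group of order $N$, given as a product of cyclic groups. Let $a_1,\ldots,a_n\in\Gamma$ and $B\subseteq\Gamma$, and consider

$$
\text{(EQ)}\qquad
\begin{aligned}
Z^*=\text{Maximize}\quad & q(x)\\
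\text{subject to}\quad & x\in F:=\Big\{x\in\{-1,1\}^n:\ \sum_{j:\,x_j=1}a_j\in B\Big\}.
\end{aligned}
$$

**Examples.** The integer $\sum_{j:x_j=1}a_{ij}$ is determined by its residue modulo $1+\sum_j|a_{ij}|$. Hence (QP), and any system of equations or inequalities on $Ax$, is a case of (EQ) with

$$N=\prod_{i=1}^m\Big(1+\sum_{j=1}^n|a_{ij}|\Big).$$

This is polynomial in $n$ when $m$ is fixed and the entries are polynomially bounded. Graph bisection and the $s-u-v$ max-cut problem of [7] are of this kind. So is the problem of cutting a graph whose nodes have polynomially bounded integer sizes into two parts of exactly equal size. Adding $O(\log n)$ parity constraints keeps $N$ polynomial.

Without constraints, Goemans and Williamson [12] approximate max-cut within $0.878$. For bisection, the ratio $0.651$ of Frieze and Jerrum [10] was raised to $0.699$ by Ye [21] and eventually to $0.8776$ by Austrin, Benabbas and Georgiou [3]. For a cardinality constraint, Raghavendra and Tan [18] used the Lasserre hierarchy to obtain about $0.858$ for max-cut and $0.929$ for max-2SAT. Austrin and Stanković [4] proved numerically matching hardness under the Unique Games Conjecture. Makarychev, Pittu and Vakilian [16] obtained $0.858$ for a fixed number of cardinality constraints on disjoint sets. Abbasi-Zadeh et al. [1] allow many overlapping sets, at the price of an error $\epsilon n$ in each constraint. Koutecký, Lee, Nagarajan and Shen [14] keep exact feasibility for a class of constraints handled by dynamic programming, with ratio $1/2$. We know of no earlier ratio above $1/2$ for max-cut under even one exact equation with general polynomially bounded coefficients.

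The semidefinite methods for cardinality constraints find an almost feasible vector and then move a few nodes. This fails for general coefficients. With $n=2k+1$, the equation

$$(k+1)\sum_{j\le k}x_j=k\sum_{j>k}x_j$$

has only the two constant solutions. A uniformly random sign vector satisfies it up to relative error $O(n^{-1/2})$, yet differs from each solution in about half of its coordinates.

We prove the following.

1. The weighted Hamming distance to $F$ is determined, up to an additive $\delta$, by $(nN)^{\mathrm{poly}(1/\delta)}$ bounded linear functions. They can be found in the same time (Theorem 1).

2. A random walk with multivariate normal steps finds a semidefinite solution whose rounding is close to $F$. Dynamic programming then makes it exactly feasible. For every quadratic objective, the expected cost of this correction is an arbitrarily small fraction of the total weight (Theorems 2 and 3).

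3. For max-cut and max-2SAT with nonnegative weights, (EQ) can be approximated within $\alpha-\epsilon$ and $(1+\alpha)/2-\epsilon$, respectively, in randomized time $(nN)^{\mathrm{poly}(1/\epsilon)}$. Here $\alpha\approx0.858$ is defined in (2). This is our main result (Theorem 4). With coefficients written in binary, any constant ratio above $1/2$ for max-cut is NP-hard (Proposition 2).

4. The expected value of the median heuristic H3 of [7] can be at most $1/2+o(1)$ times the maximum bisection (Theorem 5). This refutes the estimate of its expected value conjectured there.

The exponents in our running times are large, and we make no claim of practicality. For bisection alone, the ratio of [3] is better than ours.

## 2 The semidefinite relaxation

We assume $n\ge2$, and omit from running times a factor polynomial in the length of the input. For $S\subseteq[n]$ put $a_S(x)=\sum_{j\in S:\,x_j=1}a_j$.

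Given $S$, $s\in\Gamma$ and a linear objective on $\{-1,1\}^S$, the standard dynamic program over partial sums finds the lexicographically first maximizer subject to $a_S(x)=s$, or reports that there is none. It takes time polynomial in $nN$. In the same way we can maximize a linear function over $F$, which we assume to be nonempty.

Up to an additive constant, every quadratic function on $\{-1,1\}^n$ has the form

$$q(x)=\sum_e w_eP_e(x),\qquad w_e\ge0,$$

where each $P_e$ is a $[0,1]$-valued function of one or two variables. Let $W=\sum_ew_e>0$, and let $\deg(j)$ be the total weight of the terms containing $x_j$.

Let $\mathcal K$ be the set of pairs $(y,X)$ satisfying

$$X\succeq yy',\qquad X_{jj}=1,\qquad 1+sy_i+ty_j+stX_{ij}\ge0\quad(i\ne j;\ s,t=\pm1).$$

It contains $(x,xx')$ for every sign vector $x$. Define $\bar P_e(y,X)$ and $\bar q(y,X)$ by substituting $y_j$ for $x_j$ and $X_{ij}$ for $x_ix_j$ in the multilinear expansions. The constraint $x\in F$ does not appear in the relaxation.

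We use the rounding of Raghavendra and Tan [18]. Put $\Sigma=X-yy'$ and $\sigma_j=\sqrt{1-y_j^2}$. With $\Phi$ the standard normal distribution function, let $\mu_j=\sigma_j\Phi^{-1}((1+y_j)/2)$ if $\sigma_j>0$, and $\mu_j=y_j$ otherwise. Generate

$$\xi\sim N(0,\Sigma),\qquad z=\mathrm{sign}(\xi+\mu).\tag{1}$$

Then $\mathrm E[z]=y$. For $y=0$ this is heuristic H1 of [7]. Define

$$\alpha=\inf\Big\{\frac{\Pr(z_1\ne z_2)}{(1-X_{12})/2}:\ (y,X)\in\mathcal K,\ X_{12}<1\Big\}.\tag{2}$$

The infimum involves only $y_1,y_2,X_{12}$. Computer evaluation gives $\alpha\approx0.858$ [4, 18]. Our proofs use only the definition.

**Proposition 1** *Let $(y,X)\in\mathcal K$.*

**(a)** *If $P$ depends on one variable, then $\mathrm E[P(z)]=\bar P(y,X)$.*

**(b)** *If $P$ is the indicator of $x_i\ne x_j$ or of $x_i=x_j$, then $\mathrm E[P(z)]\ge\alpha\bar P(y,X)$.*

**(c)** *If $P$ is a disjunction of two literals, then $\mathrm E[P(z)]\ge\frac{1+\alpha}2\bar P(y,X)$.*

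**Proof.** Part (a) follows from $\mathrm E[z]=y$. Negating a variable preserves $\mathcal K$ and negates the corresponding coordinate of $z$, so (b) follows from (2).

In (c) we may likewise take both literals positive. Put $f=1+(y_i+y_j)/2$ and $g=(1-X_{ij})/2$. The inequalities defining $\mathcal K$ give $f\ge g$, and $\bar P=(f+g)/2$. Therefore

$$\mathrm E[P(z)]\ge\frac{f+\alpha g}2\ge\frac{1+\alpha}2\cdot\frac{f+g}2.\qquad\blacksquare$$

Throughout, $d$ is a probability vector on $[n]$, and all inner products and norms are weighted by it:

$$\langle u,v\rangle=\sum_jd_ju_jv_j,\qquad\|u\|_1=\sum_jd_j|u_j|\ \le\ \|u\|_2=\langle u,u\rangle^{1/2}.$$

For matrices, $\langle M,\tilde M\rangle=\sum_{i,j}d_id_jM_{ij}\tilde M_{ij}$ and $\|M\|^2=\langle M,M\rangle$. Some $d_j$ may be zero. As usual, we treat semidefinite programming and normal sampling as exact operations. Inverse-polynomial accuracy is enough for the estimates below.

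## 3 A substitute for order statistics

For a sign vector $z$, let

$$\Delta(z)=\min_{x\in F}\|z-x\|_1.$$

For $y\in[-1,1]^n$, let $\Delta(y)$ be the expectation of $\Delta(z)$ when the $z_j$ are independent signs with means $y_j$. For a finite nonempty set $\mathcal H=-\mathcal H\subset[-1,1]^n$, define the seminorm

$$\|v\|_{\mathcal H}=\max_{h\in\mathcal H}\langle h,v\rangle\le\|v\|_1.$$

**Theorem 1** *Let $1/\delta\ge2$ be an integer. Given $F$ and $d$, a randomized algorithm constructs, in time $(nN)^{\mathrm{poly}(1/\delta)}$, a set $\mathcal H=-\mathcal H\subset[-1,1]^n$ that with probability at least $1/2$ satisfies*

$$|\Delta(y)-\Delta(\tilde y)|\le\|y-\tilde y\|_{\mathcal H}+\delta\qquad\text{for all }y,\tilde y\in[-1,1]^n.\tag{3}$$

In particular, a sign vector that resembles *one* feasible point on every test $h\in\mathcal H$ is close in Hamming distance to *some* feasible point.

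The proof needs a lemma. For $u\in\Re^n$, let $x(u)$ be the lexicographically first maximizer of $\langle u,x\rangle$ over $F$. For bisection with uniform $d$, one finds $x(u)$ by comparing each $u_j$ with the median. Thus a single number lets every coordinate be decided separately. We show that something similar holds for every $F$.

Let $U$ be a finite set of at least two rationals. A *rule* is a tuple $\rho=(\rho_1,\ldots,\rho_n)$ of functions $\rho_j:U\to\{-1,1\}$. We write $v^{t\to r}$ for the sequence $v$ with its $t$-th entry replaced by $r$.

**Lemma 1** *Let $0<\gamma<1$, $k=\lceil2\log_2(2N)/\gamma\rceil$ and $\ell=\lceil n\log_2|U|\rceil+1$. One can construct a random set $\mathcal R$ of at most $\ell k(2|U|)^k$ rules, in time polynomial in this number and $nN$, such that the following holds with probability at least $1/2$. For every $u\in U^n$ there is $\rho\in\mathcal R$ with*

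$$\sum_{j:\ \rho_j(u_j)\ne x_j(u)}d_j\le\gamma.\tag{4}$$

**Proof.** We combine the halving algorithm (see [15]) with prediction of a left-out sample point, as in [13].

Let $I=(i_1,\ldots,i_k)$ be a sequence of indices, let $S$ be the set of its entries, and let $v\in U^k$. If $v$ gives different values to two occurrences of an index, put $\mathcal C(I,v)=\emptyset$. Otherwise $v$ assigns a value $v(j)$ to each $j\in S$. For each attainable $s\in\Gamma$, take the lexicographically first maximizer $x\in\{-1,1\}^S$ of $\sum_{j\in S}d_jv(j)x_j$ subject to $a_S(x)=s$. Let $\mathcal C(I,v)$ consist of the resulting words $x_I=(x_{i_1},\ldots,x_{i_k})$.

Then $|\mathcal C(I,v)|\le N$. Moreover, for every $u\in U^n$,

$$x(u)_I\in\mathcal C(I,u_I).\tag{5}$$

Otherwise we could change $x(u)$ on $S$, keeping $a_S$ and hence feasibility, so as to increase the objective or to obtain a lexicographically earlier maximizer.

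For a word $b$ of length $t-1$, let $\pi(I,v,b)$ be the more frequent $t$-th letter among the words of $\mathcal C(I,v)$ that begin with $b$. Ties are resolved as $+1$.

Fix $u$. Call position $t$ a *mistake* if $\pi(I,u_I,b)\ne x_{i_t}(u)$, where $b$ consists of the first $t-1$ letters of $x(u)_I$. Each mistake at least halves the number of words that agree with $x(u)_I$ so far. By (5) this number never reaches zero, so there are at most $\log_2N$ mistakes.

Now draw the entries of $I$ independently from $d$. Some position $t=t(u)$ is a mistake with probability at most $(\log_2N)/k\le\gamma/2$.

Given $I$, form for every $t\le k$, $v\in U^k$ and $b\in\{-1,1\}^{t-1}$ the rule

$$\rho_j(r)=\pi(I^{t\to j},v^{t\to r},b).$$

This gives at most $k(2|U|)^k$ rules, all computable by dynamic programming without knowledge of $u$. Consider the one with $t=t(u)$, $v=u_I$ and $b$ the prefix of $x(u)_I$. For this rule, the left side of (4) is the conditional probability of a mistake at $t$, given the other entries of $I$. By Markov's inequality it exceeds $\gamma$ with probability at most $1/2$.

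Let $\mathcal R$ collect the rules from $\ell$ independent sequences $I$. The probability that some $u$ has no rule satisfying (4) is at most $|U|^n2^{-\ell}\le1/2$. ■

**Proof of Theorem 1.** We show that every gradient of a smoothed version of $\Delta$ is close to the convex hull of a small set. The use of gradients of low complexity follows Chatterjee and Dembo [9].

Put $\theta=\delta/8$, $U=\{-1,-1+\theta,\ldots,1\}$ and $\gamma=\theta^2/2$. Construct $\mathcal R$ by Lemma 1, and assume that the construction succeeds. Let

$$\tau=\frac{\theta^4}{2\ln(2|\mathcal R|)},\qquad J=\{j:d_j>\tau\},\qquad\bar\rho_j=\frac1{|U|}\sum_{r\in U}\rho_j(r).$$

Let $\mathcal H$ consist of the vectors that have arbitrary entries $\pm1$ on $J$ and agree outside $J$ with $\bar\rho$ or $-\bar\rho$ for some $\rho\in\mathcal R$. Since $|J|\le1/\tau$,

$$|\mathcal H|\le2^{1+1/\tau}|\mathcal R|=(nN)^{\mathrm{poly}(1/\delta)}.$$

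The function $\phi(u)=\max_{x\in F}\langle u,x\rangle$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. For sign vectors, $\|z-x\|_1=1-\langle z,x\rangle$, so $\Delta(z)=1-\phi(z)$.

Given $y$, draw independent signs $z_j$ with means $y_j$. Obtain $u$ from $z$ by replacing each coordinate, independently with probability $\theta$, by a uniform element of $U$. Let $G(y)=\mathrm E[\phi(u)]$. Since $\mathrm E|u_j-z_j|=\theta$,

$$|G(y)-1+\Delta(y)|\le\theta.\tag{6}$$

The function $G$ is multilinear. The convex function $r\mapsto\phi(u^{j\to r})$ has subgradient $d_jx_j(u^{j\to r})$. Hence

$$\frac{\partial G}{\partial y_j}=(1-\theta)d_jg_j,\qquad g_j:=\mathrm E\Big[\frac12\int_{-1}^1x_j(u^{j\to r})\,dr\Big]\in[-1,1].$$

We approximate $g$ in three steps.

First, $r\mapsto x_j(u^{j\to r})$ is nondecreasing with values $\pm1$ (it is constant if $d_j=0$). Its averages over $[-1,1]$ and over $U$ therefore differ by at most $2/|U|\le\theta$. Put

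$$\omega_j(r)=\frac1{|U|\Pr(u_j=r)}\le\frac1\theta.$$

Weighting by $\omega_j(u_j)$ makes $u_j$ uniform on $U$, so

$$\big|g_j-\mathrm E[\omega_j(u_j)x_j(u)]\big|\le\theta.\tag{7}$$

Second, let $R=R(u)$ be the first rule in $\mathcal R$ that satisfies (4). Then

$$\sum_jd_j\big|\mathrm E[\omega_j(u_j)x_j(u)]-\mathrm E[\omega_j(u_j)R_j(u_j)]\big|\le\frac{2\gamma}\theta=\theta.\tag{8}$$

Third, let $\iota_j$ be the mutual information between $R$ and $u_j$. Since the $u_j$ are independent, $\sum_j\iota_j$ is at most the entropy of $R$, and hence at most $\ln|\mathcal R|$. By Pinsker's inequality, the law of $(R,u_j)$ is within total variation distance $\sqrt{\iota_j/2}$ of the product of its marginals. Under that product, $\omega_j(u_j)R_j(u_j)$ has expectation $\mathrm E[\bar R_j]$. This variable is bounded by $1/\theta$ in absolute value, and $\sum_{j\notin J}d_j^2\le\tau$. The Cauchy–Schwarz inequality now gives

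$$\sum_{j\notin J}d_j\big|\mathrm E[\omega_j(u_j)R_j(u_j)]-\mathrm E[\bar R_j]\big|\le\frac1\theta\sum_{j\notin J}d_j\sqrt{2\iota_j}\le\frac{\sqrt{2\tau\ln|\mathcal R|}}\theta\le\theta.\tag{9}$$

The vector with entries $g_j$ on $J$ and $\mathrm E[\bar R_j]$ elsewhere lies in the convex hull of $\mathcal H$. By (7)–(9), it is within $3\theta$ of $g$ in $\|\cdot\|_1$. Thus, at every point of the cube, the derivative of $G$ in a direction $v\in[-2,2]^n$ has absolute value at most $\|v\|_{\mathcal H}+6\theta$. Integrating from $\tilde y$ to $y$, and using (6) at both ends, proves (3). ■

## 4 A rounding method based on a multivariate normal random walk

Fix an optimal solution $x^*$ of (EQ). By Theorem 1, the rounded vector $z$ is close to $F$ whenever $\|z-x^*\|_{\mathcal H}$ is small. We therefore look for a pair $(y,X)$ whose mean resembles $x^*$ on $\mathcal H$ and whose covariance is small.

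In [5, 18], small covariance is obtained by conditioning in the Lasserre hierarchy. We use a moving *center* $c\in[-1,1]^n$ instead. Define

$$M_c(y,X)=X-yc'-cy'+cc'=\Sigma+(y-c)(y-c)'\succeq0.$$

This matrix is affine in $(y,X)$. For a target value $\beta$, we solve the semidefinite program

$$
(\mathrm{SDP}_c)\qquad
\begin{aligned}
\text{Minimize}\quad&\|M_c(y,X)\|\\
\text{subject to}\quad&(y,X)\in\mathcal K,\quad\bar q(y,X)\ge\beta .
\end{aligned}
$$

Given $\delta$ and $\mathcal H$ from Theorem 1, put

$$L=\lceil2\ln|\mathcal H|\rceil+1,\qquad\eta=\delta^{12}/L,\qquad\nu=80/\eta.$$

Let $\mathrm{clip}$ denote coordinatewise truncation to $[-1,1]$.

**A normal random walk heuristic (H4)**

Start with $c=0$, and repeat the following $\nu+1$ times.

1. Solve $(\mathrm{SDP}_c)$. Let $(y,X)$ be the solution, and put $M=M_c(y,X)$.
2. Generate $z$ by (1), and record the nearest feasible point $\hat x=x(z)$.
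3. Toss a fair coin. On heads, choose $h\in\mathcal H$ uniformly and replace $c$ by $\mathrm{clip}(c+\delta h)$. On tails, generate $\zeta\sim N(0,M)$ and replace $c$ by $\mathrm{clip}(c+\sqrt\eta\,\zeta/80)$.

**Theorem 2** *Suppose that $\beta\le Z^*$ and that $\mathcal H$ satisfies (3). With probability at least*

$$20^{-\nu}|\mathcal H|^{-1/\delta^2}\ \ge\ (nN)^{-\mathrm{poly}(1/\delta)},$$

*Heuristic H4 reaches an iteration in which*

$$\mathrm E\|\hat x-z\|_1\le8\delta,$$

*where the expectation is over Step 2 of that iteration.*

We first prove two lemmas. A concentration bound of a similar kind is used in [1] for a different rounding.

**Lemma 2** *If $(y,X)\in\mathcal K$ and $\|\Sigma\|^2\le\eta$, then $\mathrm E\|z-y\|_{\mathcal H}\le5\delta$.*

**Proof.** Discard the coordinates with $d_j=0$, and let $D$ be the diagonal matrix of the remaining $d_j$. Put $\lambda=\delta^6/L$. Split the spectral decomposition as

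$$D^{1/2}\Sigma D^{1/2}=\Sigma_1+\Sigma_2,$$

where $\Sigma_1$ carries the eigenvalues greater than $\lambda$. The squares of all the eigenvalues sum to $\|\Sigma\|^2$, so $\mathrm{trace}(\Sigma_1)\le\eta/\lambda=\delta^6$. Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(i)}=D^{-1/2}\Sigma_i^{1/2}g^{(i)}$ and $g^{(1)},g^{(2)}$ are independent standard normal vectors.

If $\sigma_j\ge\delta$, let $\psi_j(t)=\mathrm{clip}((t+\mu_j)/\delta^2)$. Then

$$\mathrm E|z_j-\psi_j(\xi_j)|\le\Pr(|\xi_j+\mu_j|<\delta^2)\le\frac{2\delta^2}{\sqrt{2\pi}\,\delta}\le\delta.$$

If $\sigma_j<\delta$, let $\psi_j$ be the constant $y_j$. The same expectation is then $\sigma_j^2\le\delta$.

Each $\psi_j$ is $\delta^{-2}$-Lipschitz, and $\mathrm E\|\xi^{(1)}\|_2\le\delta^3$. Thus the vector $v$ with entries $\psi_j(\xi^{(2)}_j)$ satisfies

$$\mathrm E\|z-v\|_1\le2\delta,\qquad\text{and hence}\qquad\|y-\mathrm E[v]\|_1\le2\delta.$$

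For each $h\in\mathcal H$, the quantity $\langle h,v\rangle$ is a function of $g^{(2)}$ with Euclidean Lipschitz constant at most $\delta^{-2}\sqrt\lambda=\delta/\sqrt L$. The expected maximum of $p$ centered $K$-Lipschitz functions of a standard normal vector is at most $K\sqrt{2\ln p}$ [8, Theorem 5.5 and Section 2.5]. Therefore $\mathrm E\|v-\mathrm E[v]\|_{\mathcal H}\le\delta$. The triangle inequality completes the proof. ■

The next lemma says that if the covariance cannot be made small, then a normal step has a fixed chance of moving toward $x^*$.

**Lemma 3** *Suppose that $\beta\le Z^*$ and that the matrix in Step 1 has $\|M\|^2>\eta$. Then the normal step decreases $\|x^*-c\|_2^2$ by at least $\eta/80$ with probability at least $1/10$.*

**Proof.** Put $u=x^*-c$. The pair $(x^*,x^*(x^*)')$ is feasible for $(\mathrm{SDP}_c)$, and its matrix is $uu'$. Optimality of $M$ over a convex set gives $\langle M,uu'-M\rangle\ge0$. Hence $\langle\zeta,u\rangle$ is a centered normal variable with variance

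$$\langle M,uu'\rangle\ge\|M\|^2>\eta.$$

It exceeds $\sqrt\eta$ with probability at least $1-\Phi(1)>0.15$.

Also $M_{jj}=1-2y_jc_j+c_j^2\le4$, so $\mathrm E\|\zeta\|_2^2\le4$ and $\Pr(\|\zeta\|_2^2>80)\le0.05$. With probability at least $1/10$, therefore,

$$\Big\|u-\frac{\sqrt\eta}{80}\zeta\Big\|_2^2\le\|u\|_2^2-\frac{2\eta}{80}+\frac\eta{80}.$$

Truncation does not increase the distance to $x^*$. ■

**Proof of Theorem 2.** Call a center *good* if $\|x^*-c\|_{\mathcal H}\le\delta$ and $\|M\|^2\le\eta$. Write $r=\|x^*-c\|_2^2$. At a center that is not good, one of two cases holds.

- Some $h\in\mathcal H$ has $\langle h,x^*-c\rangle>\delta$. The walk takes this $h$ with probability at least $1/(2|\mathcal H|)$. Since $\|h\|_2\le1$, the step decreases $r$ by at least $\delta^2\ge1/\nu$. This is the usual step in weak regularity arguments [11, 20].
- We have $\|M\|^2>\eta$. By Lemma 3, $r$ decreases by at least $1/\nu$ with probability at least $1/20$.

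Let $p(r)=20^{-\nu r}|\mathcal H|^{-r/\delta^2}$. This function is decreasing, and

$$\frac{p(r-\delta^2)}{2|\mathcal H|}\ge p(r),\qquad\frac{p(r-1/\nu)}{20}\ge p(r).$$

A center with $r<1/\nu$ must be good, since $r$ cannot become negative. By induction on $\lfloor\nu r\rfloor$, the walk reaches a good center within $\lfloor\nu r\rfloor$ steps with probability at least $p(r)$. Initially $r=1$, which gives the stated probability.

At a good center, $\Sigma\succeq0$ implies

$$\|\Sigma\|^2+\|y-c\|_2^4\le\|M\|^2\le\eta.$$

Thus Lemma 2 applies, and $\|y-c\|_{\mathcal H}\le\|y-c\|_2\le\delta$. Since $\Delta(x^*)=0$, inequality (3) gives

$$\mathrm E\|\hat x-z\|_1=\mathrm E[\Delta(z)]\le\mathrm E\|z-y\|_{\mathcal H}+\|y-c\|_{\mathcal H}+\|c-x^*\|_{\mathcal H}+\delta\le8\delta.\qquad\blacksquare$$

### 4.1 Quadratic optimization with exact constraints

**Theorem 3** *Let $\kappa\in[0,1]$ satisfy $\mathrm E[P_e(z)]\ge\kappa\bar P_e(y,X)$ for every term $e$ and every $(y,X)\in\mathcal K$. For every $\epsilon\in(0,1)$, a randomized algorithm running in time $(nN)^{\mathrm{poly}(1/\epsilon)}$ returns $\hat x\in F$ such that, with probability at least $1/2$,*

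$$q(\hat x)\ge\kappa Z^*-\epsilon W.$$

**Proof.** Take $d_j$ proportional to $\deg(j)$, and let $1/\delta=\lceil10/\epsilon\rceil$. The degrees sum to at most $2W$, so any two sign vectors satisfy

$$|q(x)-q(z)|\le\sum_{j:\,x_j\ne z_j}\deg(j)\le W\|x-z\|_1.$$

Construct $\mathcal H$, and run H4 for each $\beta\in\{0,\delta W,\ldots,W\}$ for which $(\mathrm{SDP}_c)$ is feasible. One of these values lies in $[Z^*-\delta W,Z^*]$. For that value, the iteration supplied by Theorem 2 has

$$\mathrm E[q(\hat x)]\ge\mathrm E[q(z)]-8\delta W\ge\kappa\beta-8\delta W\ge\kappa Z^*-9\delta W.$$

Since $0\le q\le W$, the value $q(\hat x)$ is at least its expectation minus $\delta W$ with probability at least $\delta$. The whole procedure thus succeeds with probability at least $(nN)^{-\mathrm{poly}(1/\epsilon)}$. Repeat it $(nN)^{\mathrm{poly}(1/\epsilon)}$ times, and return the best point recorded. ■

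### 4.2 The max-cut and max-2SAT problems

The constraint may force $Z^*$ to be much smaller than $W$, so Theorem 3 does not yet give an approximation ratio.

In this subsection every term is a *clause*: a literal, a disjunction of literals on two distinct variables, or one of $x_i\ne x_j$ and $x_i=x_j$ with $i\ne j$. All clauses have the following property.

$(*)$ *A violated clause becomes satisfied when any one of its variables is negated.*

**Theorem 4** *For every $\epsilon\in(0,1)$, there is a randomized algorithm for (EQ) that runs in time $(nN)^{\mathrm{poly}(1/\epsilon)}$ and always returns a feasible $\hat x$. For nonnegative weights, with probability at least $1/2$,*

**(a)** *$q(\hat x)\ge(\alpha-\epsilon)Z^*$ for max-cut, and more generally for any collection of clauses;*

**(b)** *$q(\hat x)\ge\big(\frac{1+\alpha}2-\epsilon\big)Z^*$ for max-2SAT.*

*In particular, for these objectives and fixed $\epsilon$, the algorithm takes polynomial time on (QP) with fixed $m$ and polynomially bounded integer coefficients.*

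We reduce to instances whose total weight is comparable to $Z^*$. For cardinality constraints this can be done by keeping the nodes of largest degree [16, 17]. General coefficients need a different argument. Write $\mathrm{vol}(T)=\sum_{j\in T}\deg(j)$.

**Lemma 4** *For each integer $k\ge6$, one can list, in time $(nN)^{O(k^3)}$, pairs $(x^0,C)$ with $x^0\in F$ and $C\subseteq[n]$, one of which has the following properties:*

**(a)** *$\mathrm{vol}(C)\le21k^3Z^*$;*

**(b)** *some $\tilde x\in F$ agrees with $x^0$ outside $C$ and has $q(\tilde x)\ge(1-142/k)Z^*$.*

**Proof.** Let $x\oplus T$ denote $x$ with the coordinates in $T$ negated. Let $w_{ij}$ be the total weight of the two-variable clauses on $\{i,j\}$, with $w_{jj}=0$. Put $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$, so that $w(S,T)\le\mathrm{vol}(T)$.

*Sparse partitions.* Any set of variables can be divided into $p$ classes so that every subset $T$ of a class satisfies

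$$w(T,T)\le\frac2p\,\mathrm{vol}(T).\tag{10}$$

To do so, insert the variables one at a time, each into the class to which it currently has least weight. Variable $j$ then has weight at most $\deg(j)/p$ to the earlier members of its class, which gives (10).

Suppose $p\ge4$. For such a set $T$, the clauses with exactly one variable in $T$ have weight $\mathrm{vol}(T)-w(T,T)\ge\mathrm{vol}(T)/2$. By $(*)$, each of them is satisfied by $x^*$ or by $x^*\oplus T$. Hence

$$T\text{ lies in one class and }x^*\oplus T\in F\quad\Longrightarrow\quad\mathrm{vol}(T)\le4Z^*.\tag{11}$$

Below, to *guess* a group element means to try all $N$ values, discarding choices for which the construction is infeasible. We analyze the correct guesses.

*Construction of $x^0$.* Divide $[n]$ into four classes satisfying (10). Guess $a_S(x^*)$ for each class $S$, and find any $x^0$ with the same four sums. Then $x^0\in F$. Write $x^*=x^0\oplus T^*$. Replacing $x^*$ by $x^0$ on one class preserves feasibility, so (11) gives

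$$\mathrm{vol}(T^*)\le16Z^*.$$

*Construction of $C$.* Let $C_0$ consist of the variables $j$ that lie in clauses satisfied by $x^0$ of total weight at least $\deg(j)/k$. Then $\mathrm{vol}(C_0)\le2kq(x^0)\le2kZ^*$.

Divide the remaining variables into classes $V_1,\ldots,V_k$ satisfying (10) with $p=k$. Put $V_{l,1}=V_l$. For each $l$, and for $t=1,\ldots,k^2$, do the following.

1. Guess $s=a_{V_{l,t}}(x^*)$.
2. By dynamic programming, find $T_{l,t}\subseteq V_{l,t}$ of maximum volume such that $a_{V_{l,t}}(x^0\oplus T_{l,t})=s$.
3. Put $V_{l,t+1}=V_{l,t}\setminus T_{l,t}$.

The set $S_{l,t}=T^*\cap V_{l,t}$ is a candidate in Step 2. Also, negating $x^*$ on the symmetric difference of $S_{l,t}$ and $T_{l,t}$ preserves feasibility. By (11),

$$\mathrm{vol}(S_{l,t})\le\mathrm{vol}(T_{l,t})\le\mathrm{vol}(S_{l,t})+4Z^*\le20Z^*.\tag{12}$$

Let $C$ be the union of $C_0$ and all the sets $T_{l,t}$. Then (a) holds, and we have made $4+k^3$ guesses.

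*Existence of $\tilde x$.* Choose $t_1,\ldots,t_k$ independently and uniformly from $\{1,\ldots,k^2\}$. Put

$$T_l=T_{l,t_l},\qquad T=\bigcup_lT_l,\qquad S=\bigcup_lS_{l,t_l},\qquad T^0=T^*\setminus S.$$

The sets $T^0$ and $T$ are disjoint subsets of $C$. The vector $\tilde x=x^0\oplus(T^0\cup T)$ has the same sum as $x^*$ on each $V_{l,t_l}$, and equals $x^*$ elsewhere. It is therefore feasible.

Let $x^1=x^0\oplus T^0=x^*\oplus S$. Then $q(x^1)\ge Z^*-\mathrm{vol}(S)$, and $\tilde x=x^1\oplus T$.

Consider the pairs $(j,e)$ with $j\in T$ and $e$ a clause containing $j$. Their total weight is $\mathrm{vol}(T)$. Call a pair *bad* if $e$ is satisfied by $x^0$ or has another variable in $T^0\cup T$. Since $T$ avoids $C_0$, the weight $b$ of the bad pairs satisfies, by (10),

$$b\le\frac{\mathrm{vol}(T)}k+w(T,T^0\cup T)\le\frac3k\mathrm{vol}(T)+Y,$$

where

$$Y=w(T,T^*)+\sum_lw(T\setminus T_l,T_l).$$

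A clause in a pair that is not bad has exactly one variable in $T$. It is violated by $x^1$ and, by $(*)$, satisfied by $\tilde x$. The other clauses meeting $T$ have weight at most $b$. Since $k\ge6$ and $\mathrm{vol}(T)\ge\mathrm{vol}(S)$,

$$q(\tilde x)\ge Z^*-\mathrm{vol}(S)+\mathrm{vol}(T)-2b\ge Z^*-\frac6k\mathrm{vol}(S)-2Y.$$

The sets $T_{l,t}$ are disjoint, so each variable lies in $T$ with probability at most $1/k^2$. For variables outside $V_l$, this remains true given $t_l$. By (12),

$$\mathrm E[Y]\le\frac{16Z^*+20kZ^*}{k^2}\le\frac{23Z^*}k.$$

As $\mathrm{vol}(S)\le16Z^*$, we obtain $\mathrm E[q(\tilde x)]\ge(1-142/k)Z^*$. Some choice of the $t_l$ therefore gives (b). ■

**Proof of Theorem 4.** Let $\kappa=\alpha$ in case (a), and $\kappa=(1+\alpha)/2$ in case (b). Apply Lemma 4 with $k=\lceil163/\epsilon\rceil$.

For each listed pair, fix the variables outside $C$ at their values in $x^0$. The clauses that avoid $C$ contribute a constant $q_0\ge0$. The others form a feasible instance of (EQ) over the same group, with total weight at most $\mathrm{vol}(C)$. If $|C|\le1$ or this weight is zero, solve the instance directly. Otherwise, by Proposition 1, we may apply Theorem 3 with ratio $\kappa$ and error parameter $k^{-4}$.

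For the pair singled out in Lemma 4, with probability at least $1/2$ the result has value at least

$$q_0+\kappa\big(q(\tilde x)-q_0\big)-\frac{21}kZ^*\ge\Big(\kappa-\frac{163}k\Big)Z^*.$$

Return the best solution over all pairs. ■

### 4.3 Limits of approximation

Assuming the Unique Games Conjecture, Austrin and Stanković [4, Theorems 1.1 and 1.2] show that it is NP-hard to exceed ratios of about $0.858$ for max-cut and $0.929$ for max-2SAT under one cardinality constraint. Their max-cut constant is the infimum (2) restricted to $y_1=y_2$ and negative covariance. Its equality with $\alpha$ rests on numerical evaluation, as does the corresponding equality for max-2SAT. Subject to this, both ratios in Theorem 4 are best possible.

The bound on the coefficients is also needed, and not only for deciding feasibility.

**Proposition 2** *For every $\epsilon>0$, it is NP-hard to approximate max-cut within $1/2+\epsilon$ under one linear equation whose coefficients are written in binary. This holds even when a feasible point is supplied.*

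**Proof.** We use the equation to enforce the long code of [6]. By [2, 19], there is a constant $R$ for which the following is NP-hard. Given a bipartite graph with a map $\pi_{uv}:[R]\to[R]$ on each edge, distinguish whether some labeling $\ell$ satisfies all the conditions $\pi_{uv}(\ell_u)=\ell_v$, or every labeling satisfies at most an $\epsilon$ fraction of them.

Create a node $(v,S)$ for each vertex $v$ and each $S\subseteq[R]$. With $\chi=(1+x)/2$, impose

$$\chi_{v,[R]}=1,\qquad\chi_{v,S}=\sum_{r\in S}\chi_{v,\{r\}}.$$

The solutions correspond to labelings, with $\chi_{v,S}=1$ exactly when $\ell_v\in S$. Each residual is an integer of absolute value at most $R$. Multiplying the $i$-th equation by $(R+1)^i$ and adding therefore gives one equivalent equation.

For each edge $uv$ and each $S$, join $(u,\pi_{uv}^{-1}(S))$ to $(v,[R]\setminus S)$. All these edges are cut if $\pi_{uv}(\ell_u)=\ell_v$, and exactly half are cut otherwise. The optimal fraction of cut edges is thus either $1$ or at most $(1+\epsilon)/2$. ■

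## 5 The median heuristic and the graph bisection problem

The relaxation of bisection in [7] chooses unit vectors $p_i$ with $\sum_ip_i=0$ so as to maximize $\sum_{ij\in E}w_{ij}(1-p_i'p_j)/2$. Heuristic H3 generates a centered normal vector $\xi$ with covariances $p_i'p_j$ and splits the nodes at its median. In our notation it returns $x(\xi)$, with $d$ uniform. Bertsimas and Ye conjectured that its expected value $\mathrm E[Z_H]$ is close to $0.878$ of the optimum, reasoning that the median should be near zero.

**Theorem 5** *There are graphs with nonnegative weights and $n\to\infty$ nodes such that, for every optimal solution of the relaxation and every way of breaking ties,*

$$\mathrm E[Z_H]\le\Big(\frac12+o(1)\Big)Z^*.$$

**Proof.** Let $k\ge4$. Take three stars with centers $1,2,3$ and with $2k-5$, $k+1$ and $k+1$ leaves, respectively. Add four nodes $u,v,\tilde u,\tilde v$, a triangle on $\{1,u,\tilde u\}$, and the edges $uv$ and $\tilde u\tilde v$. Then $n=4k+4$. Give $uv$ weight $k^2$, and give the other $4k+1$ edges weight one. Clearly $Z^*\ge k^2$.

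In the relaxation, an edge outside the triangle contributes at most its weight, with equality exactly when its two vectors are opposite. The triangle contributes at most $9/4$, with equality exactly when $p_1+p_u+p_{\tilde u}=0$. When all these equalities hold, the balance constraint reads

$$(2k-6)p_1+k(p_2+p_3)=0.$$

These conditions can be met simultaneously, so every optimal solution meets them. It follows that

$$p_1'p_u=-\tfrac12,\qquad p_1'p_2=p_1'p_3=-1+\tfrac3k.$$

Node $1$ and the leaves of stars $2$ and $3$ form a set of $2k+3>n/2$ nodes. Their values are $\xi_1$, $-\xi_2$ and $-\xi_3$. These lie within

$$r=\max(|\xi_1+\xi_2|,|\xi_1+\xi_3|)$$

of $\xi_1$, and $\mathrm E[r^2]\le12/k$. Both middle order statistics of $\xi$ therefore lie in $[\xi_1-r,\xi_1+r]$.

Since $\xi_v=-\xi_u$, the edge $uv$ is not cut when $|\xi_1|>|\xi_u|+r$. The pair $(\xi_1,\xi_u)$ is exchangeable and has a density that does not depend on $k$, while $r\to0$ in probability. The probability of this event thus tends to $1/2$. Hence

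$$\mathrm E[Z_H]\le\Big(\frac12+o(1)\Big)k^2+4k+1.\qquad\blacksquare$$

Theorem 5 concerns the expected value of one sample. It does not bound the best of many samples, which is the quantity reported in the experiments of [7].
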